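\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{babel}
\usepackage{mathrsfs}
\usepackage{mathtools}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{thmtools}
\usepackage{thm-restate}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\declaretheorem[name=Theorem,numberwithin=section]{theorem}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Rvec}{\mathbf{R}_{0,\mathbf{i}}}
\newcommand{\Rsur}{\mathbf{R}'_{0,\mathbf{i}}}
\newcommand{\Unm}{\mathbf{U}_{n,m}}

\begin{document}

\title{A Coupling Proof of the Rank Limits\\ for a Normal Sample with One Outlier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the one-outlier case of Thurstone's ranking model, a variable $X_0\sim\mathcal N(\mu_0,\sigma_0^2)$ is ranked together with $n$ independent $\mathcal N(\mu,\sigma^2)$ variables. \citet{Labo} obtained the limiting laws of the ranks in six regimes, using a beta-binomial approximation and an asymptotic analysis of its parameters and mixing density. We give a short proof of all six limits that bypasses the approximation. A monotone change of scale turns the sample into $n$ fixed uniform points and one point that moves with the parameters, and the ranks change only when the moving point meets a fixed one. The same observation bounds the total variation error of the beta-binomial approximation by
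\[
n\min\Bigl\{\rho,\ 1/\rho,\ 4\Phi\bigl(-|\delta|/\sqrt{\rho^2+1}\bigr)\Bigr\},
\]
where $\rho=\sigma/\sigma_0$ and $\delta=(\mu-\mu_0)/\sigma_0$. This implies Labo's approximation theorem and supplies a non-asymptotic bound of the kind asked for in that paper.
\end{abstract}

\section{Introduction}\label{sec:intro}

A standard way to model a random ranking, going back to \citet{Thurstone}, is to give each item a latent normal score and sort the scores. Independent scores with a common distribution make all rankings equally likely. Changing the distribution of a single score already destroys this symmetry. \citet{Labo} studied the resulting ranks and found their limiting laws. The purpose of this paper is to derive those laws by an elementary coupling.

Let $X_0,X_1,\ldots,X_n$ be independent, with an outlier $X_0\sim\mathcal N(\mu_0,\sigma_0^2)$ and an in-group $X_1,\ldots,X_n\sim\mathcal N(\mu,\sigma^2)$. Given $1\le m\le n$ and indices $1\le i_1<\cdots<i_m\le n$, put\footnote{We write $\one_{A}$ for the indicator of an event $A$, $\one_m$ for the vector of $m$ ones, $[n]$ for $\{1,\ldots,n\}$, and $\Phi$ for the standard normal distribution function.}
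\begin{equation}\label{eq:ranks}
R_j\coloneqq\sum_{l=0}^{n}\one_{\{X_l\le X_j\}},\qquad
\Rvec\coloneqq(R_0,R_{i_1},\ldots,R_{i_m}).
\end{equation}
The relevant parameters are $\delta\coloneqq(\mu-\mu_0)/\sigma_0$ and $\rho\coloneqq\sigma/\sigma_0$. We consider two questions:
\begin{itemize}
\item Limits: What happens to $\Rvec$ when $\rho$, $\delta$, or $n$ becomes extreme?
\item Approximation: How far is $R_0-1$ from the beta-binomial law that Labo fits to it?
\end{itemize}

Both answers come from one representation. The strictly increasing map $x\mapsto\Phi((x-\mu)/\sigma)$ preserves ranks. It sends $X_1,\ldots,X_n$ to independent $\mathrm{Uniform}(0,1)$ variables $U_1,\ldots,U_n$, and it sends $X_0$ to
\begin{equation}\label{eq:Z}
Z=Z_{\rho,\delta}\coloneqq\Phi\Bigl(\frac{X_0-\mu}{\sigma}\Bigr)=\Phi\Bigl(\frac{G-\delta}{\rho}\Bigr),
\end{equation}
where $G\coloneqq(X_0-\mu_0)/\sigma_0$ is standard normal and independent of the $U_i$. The joint law of $G,U_1,U_2,\ldots$ involves no parameters, so \emph{we use the same $G,U_1,U_2,\ldots$ for every $\rho$, $\delta$, and $n$}. For $z\in[0,1]$, let $\V_z$ be the vector of ranks of $z,U_{i_1},\ldots,U_{i_m}$ in the list $z,U_1,\ldots,U_n$. Then
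\begin{equation}\label{eq:key}
\Rvec=\V_{Z}.
\end{equation}
Changing $\rho$ or $\delta$ now moves the single point $Z$ and nothing else. To find the limit of the ranks, it is enough to read the limit of $Z$ from \eqref{eq:Z}.

\subsection{Earlier Work on Ranks and Binomial Mixtures}\label{sec:earlier}

The main result of \citet{Labo} is Theorem 3.3 there, which lists six limits in distribution for $\Rvec$. Three of them are deduced from Theorem 3.1 there, which says that the beta-binomial approximation becomes exact in four regimes. The argument passes through an integral formula for $\mathrm{Var}(Z)$, the limits of the fitted beta parameters, a comparison of densities by Stirling's formula, and limit theorems for the beta-binomial law. The limit in $n$ uses the method of moments and a counting lemma. We know of no other proof of these two theorems, and we use none of that paper's results.

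One step of the original argument is also incomplete. Appendix C of \citet{Labo} applies dominated convergence to $\int_0^1|f-g|$, where $f$ is the density of $Z$ and $g$ is the fitted beta density, on the ground that this integral is at most $2$. A bound on the integrals does not provide a dominating function. For example, $f$ itself tends to zero pointwise as $\rho\to0^+$, although its integral is always $1$. Our proofs do not compare densities, and they confirm both theorems as stated.

The tools we use are classical. Reducing rank problems to uniform samples is standard in the theory of rank tests \citep{Lehmann}, and locating one random point among independent uniform points is the table experiment of \citet{Bayes}. \citet[Section 4]{Gnedin} uses this picture for the rank of a latent benchmark and obtains its large-sample limit from the strong law applied conditionally. We treat $n\to\infty$ in the same way. Comparing binomial variables through common uniforms, and bounding total variation by the probability of disagreement, are basic coupling techniques \citep{Lindvall}.

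The law of $R_0-1$ is also familiar in credit risk, as the number of defaults in the one-factor Gaussian model. There the law of $Z$ is the large-portfolio limit of \citet{Vasicek}, who also notes its one-point and two-point degenerations. \citet{FreyMcNeil} treat this model and the beta-binomial model within the general class of Bernoulli mixtures. Our contribution is to assemble these tools into a direct proof of Labo's theorems, and to obtain the error bound \eqref{eq:bound}.

\subsection{Outline}

Section \ref{sec:Z} collects the facts about $Z$ that we need. Section \ref{sec:ranks} states a coupling lemma, the approximation theorem (Theorem \ref{thm:approx}), and the main theorem (Theorem \ref{thm:main}). Section \ref{sec:discussion} comments on their scope, and the appendices contain the proofs. The main theorem needs only \eqref{eq:key}, the limits \eqref{eq:Zlimits}, and Lemma \ref{lem:coupling}, so a reader interested in it alone may skip everything about moments and beta laws.

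\section{The Transformed Outlier $Z_{\rho,\delta}$}\label{sec:Z}

We first bound the moments of $Z$ and recall the beta law fitted to them. We then list the limits of $Z$.

\subsection{Moments and the Fitted Beta Law}

Write
\[
\mu_Z\coloneqq\E Z,\qquad v_Z\coloneqq\mathrm{Var}(Z),\qquad
w_Z\coloneqq\E[Z(1-Z)]=\mu_Z(1-\mu_Z)-v_Z.
\]
Both $v_Z$ and $w_Z$ are positive, since $Z$ is nonconstant and lies in $(0,1)$. A small $v_Z$ means that $Z$ is usually near its mean, while a small $w_Z$ means that it is usually near $0$ or $1$. Their exact values are not needed. The following estimates, proved in Appendix \ref{app:lemmas}, suffice.

\begin{restatable}{lemma}{momentLemma}\label{lem:moments}
For all $\rho>0$ and $\delta\in\mathbb R$,
\[
\sqrt{v_Z}\le\frac{1}{2\rho},\qquad
w_Z\le\frac{\rho}{4},\qquad
w_Z\le\Phi\Bigl(\frac{-|\delta|}{\sqrt{\rho^2+1}}\Bigr).
\]
\end{restatable}

Following \citet{Labo}, set
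\begin{equation}\label{eq:ab}
a\coloneqq\frac{\mu_Z\,w_Z}{v_Z},\qquad b\coloneqq\frac{(1-\mu_Z)\,w_Z}{v_Z},
\end{equation}
and let $Z'\sim\mathrm{Beta}(a,b)$ be independent of $G,U_1,U_2,\ldots$. Then $Z'$ has mean $a/(a+b)=\mu_Z$ and variance $\mu_Z(1-\mu_Z)/(a+b+1)=v_Z$.

\subsection{Almost-Sure Limits}

Since $\Pr(G=\delta)=0$, formula \eqref{eq:Z} shows that $Z\to Z_*$ almost surely, where\footnote{Parameters not mentioned in a limit are held fixed.}
\begin{equation}\label{eq:Zlimits}
Z_*=\begin{cases}
1 & \text{as }\delta\to-\infty,\\
\one_{\{G>\delta\}} & \text{as }\rho\to0^+,\\
0 & \text{as }\delta\to\infty,\\
1/2 & \text{as }\rho\to\infty,\\
\Phi(-r) & \text{as }\rho,|\delta|\to\infty\text{ with }\delta/\rho=r\text{ fixed}.
\end{cases}
\end{equation}
For the last line, note that $Z=\Phi(G/\rho-r)$.

\section{The Distribution of $(R_0,R_{i_1},\ldots,R_{i_m})$}\label{sec:ranks}

We now transfer the information about $Z$ to the ranks. Section \ref{sec:coupling} gives the tool, and Sections \ref{sec:approx} and \ref{sec:limits} apply it independently of each other.

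\subsection{The Ranks of One Point and $n$ Uniforms}\label{sec:coupling}

Let $\mathcal S_{n,m}$ be the set of vectors in $[n]^m$ with distinct entries. It has $(n)_m\coloneqq n(n-1)\cdots(n-m+1)$ elements. The next lemma, also proved in Appendix \ref{app:lemmas}, describes $\V_z$ and its dependence on $z$.

\begin{restatable}{lemma}{couplingLemma}\label{lem:coupling}
For $z\in[0,1]$ and $\mathbf v=(v_0,\ldots,v_m)\in\mathcal S_{n+1,m+1}$, with $0^0\coloneqq1$,
\begin{equation}\label{eq:mass}
\Pr(\V_z=\mathbf v)=\frac{1}{(n)_m}\binom{n}{v_0-1}z^{v_0-1}(1-z)^{n+1-v_0}.
\end{equation}
If $(Y,Y')$ is a random point of $[0,1]^2$ independent of $(U_1,\ldots,U_n)$, then
\begin{equation}\label{eq:coupling}
\Pr(\V_Y\ne\V_{Y'})\le n\,\E|Y-Y'|.
\end{equation}
\end{restatable}

Labo takes \eqref{eq:mass} as the definition of $\V_z$ for $0<z<1$, so the two notations agree.

\subsection{The Beta-Binomial Approximation}\label{sec:approx}

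Replace $Z$ by $Z'$ in \eqref{eq:key} and put $\Rsur\coloneqq\V_{Z'}$. Integrating \eqref{eq:mass} against the beta law gives $\Pr(\Rsur=\mathbf v)=p_{\rho,\delta}(v_0)/(n)_m$, where
\begin{equation}\label{eq:betabinomial}
p_{\rho,\delta}(k)\coloneqq\binom{n}{k-1}\frac{B(a+k-1,\,b+n+1-k)}{B(a,b)},\qquad k\in[n+1],
\end{equation}
and $B$ is the beta function. This is Labo's approximation to the joint law of the ranks. Appendix \ref{app:approx} bounds its error.\footnote{Here $\dTV(X,Y)\coloneqq\sup_A|\Pr(X\in A)-\Pr(Y\in A)|$. It depends only on the two laws, and it is at most $\Pr(X\ne Y)$.}

\begin{restatable}{theorem}{approxTheorem}\label{thm:approx}
For all $1\le m\le n$, $\rho>0$, and $\delta\in\mathbb R$,
\begin{equation}\label{eq:bound}
\dTV\bigl(\Rvec,\Rsur\bigr)\le n\min\Bigl\{\rho,\ \frac1\rho,\ 4\Phi\Bigl(\frac{-|\delta|}{\sqrt{\rho^2+1}}\Bigr)\Bigr\}.
\end{equation}
In particular, for each $k\in[n+1]$, the error $|\Pr(R_0=k)-p_{\rho,\delta}(k)|$ obeys the same bound. It therefore tends to zero as $\rho\to0^+$, as $\rho\to\infty$, as $|\delta|\to\infty$, and as $\rho,|\delta|\to\infty$ together.
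\end{restatable}

The last sentence contains Theorem 3.1 of \citet{Labo}, without its requirement that $\delta/\rho$ be fixed in the fourth limit.

\subsection{The Limiting Distributions}\label{sec:limits}

The limits \eqref{eq:L1}--\eqref{eq:L6} below are those of Theorem 3.3 of \citet{Labo}, with $\Longrightarrow$ denoting convergence in distribution. The proof is in Appendix \ref{app:main}.

\begin{restatable}{theorem}{mainTheorem}\label{thm:main}
Let $\Unm$ be uniform on $\mathcal S_{n,m}$ and independent of $\xi\sim\mathrm{Bernoulli}(\Phi(-\delta))$. Let $\boldsymbol\Upsilon_m$ be uniform on $(0,1)^m$ and independent of $Z_{\rho,\delta}$. Then
\begin{align}
\Rvec&\Longrightarrow(n+1,\ \Unm) &&\text{as }\delta\to-\infty,\label{eq:L1}\\
\Rvec&\Longrightarrow\bigl(1+n\xi,\ (1-\xi)\one_m+\Unm\bigr) &&\text{as }\rho\to0^+,\label{eq:L2}\\
\Rvec&\Longrightarrow(1,\ \one_m+\Unm) &&\text{as }\delta\to\infty,\label{eq:L3}\\
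\Rvec&\Longrightarrow\V_{1/2} &&\text{as }\rho\to\infty,\label{eq:L4}\\
\Rvec&\Longrightarrow\V_{\Phi(-r)} &&\text{as }\rho,|\delta|\to\infty,\ \delta/\rho=r,\label{eq:L5}
\end{align}
where $r$ is fixed. For fixed $m$,
\begin{equation}\label{eq:L6}
\frac1n\bigl(\Rvec-\one_{m+1}\bigr)\Longrightarrow(Z_{\rho,\delta},\ \boldsymbol\Upsilon_m)\qquad\text{as }n\to\infty.
\end{equation}
\end{restatable}

The proof constructs each limit from $G,U_1,U_2,\ldots$, so it gives somewhat more. In \eqref{eq:L1}--\eqref{eq:L5}, the rank vector \emph{equals} its limit with probability tending to one. In \eqref{eq:L6}, the convergence is almost sure when the indices are fixed.

\section{Discussion and Conclusions}\label{sec:discussion}

The five limits in $\rho$ and $\delta$ are instances of one statement: if $Z\to Z_*$, then $\V_Z\to\V_{Z_*}$. The sixth is the law of large numbers. The independence asserted in Theorem \ref{thm:main} needs no calculation, because it is inherited from the independence of $G$ and the $U_i$.

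The proof of Theorem \ref{thm:approx} also explains why matching two moments is enough. In every regime of \eqref{eq:Zlimits}, the limit $Z_*$ is constant or $\{0,1\}$-valued, and a law on $[0,1]$ of either kind is determined by its mean and variance. Indeed, \eqref{eq:bound} holds with $Z'$ replaced by any $[0,1]$-valued variable, independent of the $U_i$, that has mean $\mu_Z$ and variance $v_Z$.

Inequality \eqref{eq:bound} gives a non-asymptotic error bound, as requested in Section 5 of \citet{Labo}, but we do not claim that it is sharp. It is informative only when $\rho$, $1/\rho$, or $|\delta|$ is large enough in terms of $n$. It does not account for the close numerical agreement that Labo reports at moderate parameter values.

\appendix

\section{Proofs of Lemmas \ref{lem:moments} and \ref{lem:coupling}}\label{app:lemmas}

\momentLemma*

\begin{proof}
The standard normal density is at most $1/\sqrt{2\pi}<1/2$. Hence \eqref{eq:Z} gives $|Z-\Phi(-\delta/\rho)|\le|G|/(2\rho)$, and so
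\[
v_Z\le\E\bigl[(Z-\Phi(-\delta/\rho))^2\bigr]\le\frac{1}{4\rho^2}.
\]
Next let $G_i\coloneqq\Phi^{-1}(U_i)$, so that $G_2-G_1\sim\mathcal N(0,2)$ and $\E(G_2-G_1)^+=1/\sqrt\pi$. Conditioning on $Z$ shows that $w_Z=\Pr(U_1<Z<U_2)$. Conditioning instead on $(G_1,G_2)$ and using the density bound, we get
\[
w_Z=\Pr(\delta+\rho G_1<G<\delta+\rho G_2)
\le\frac{\rho\,\E(G_2-G_1)^+}{\sqrt{2\pi}}=\frac{\rho}{\pi\sqrt2}\le\frac\rho4.
\]
Finally, $w_Z\le\min\{\mu_Z,1-\mu_Z\}$, and
\[
\mu_Z=\Pr(U_1<Z)=\Pr(\rho G_1-G<-\delta)=\Phi\bigl(-\delta/\sqrt{\rho^2+1}\bigr).\qedhere
\]
\end{proof}

\couplingLemma*

\begin{proof}
Ties have probability zero, and the rank of $z$ is one plus the number of $U_i$ below $z$, which is $\mathrm{Binomial}(n,z)$. Permuting $U_1,\ldots,U_n$ changes neither their joint law nor the rank of $z$. Thus the $(n)_m$ vectors $\mathbf v$ with a given $v_0$ are equally likely, which proves \eqref{eq:mass}.

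The vectors $\V_Y$ and $\V_{Y'}$ agree unless some $U_i$ lies in the closed interval with endpoints $Y$ and $Y'$. By independence, each $U_i$ does so with probability $\E|Y-Y'|$. A union bound proves \eqref{eq:coupling}.
\end{proof}

\section{Proof of Theorem \ref{thm:approx}}\label{app:approx}

\approxTheorem*

\begin{proof}
Let $Y$ be either $Z$ or $Z'$. In both cases $\E Y=\mu_Z$ and $\mathrm{Var}(Y)=v_Z$, and hence $\E[Y(1-Y)]=w_Z$. Put $\eta\coloneqq\one_{\{T\le Y\}}$, where $T\sim\mathrm{Uniform}(0,1)$ is independent of everything else. Then
\[
\E|Y-\mu_Z|\le\sqrt{v_Z},\qquad
\E|Y-\eta|=\E\bigl[Y(1-Y)+(1-Y)Y\bigr]=2w_Z,
\]
so \eqref{eq:coupling} gives
\[
\dTV(\V_Y,\V_{\mu_Z})\le n\sqrt{v_Z},\qquad \dTV(\V_Y,\V_\eta)\le2nw_Z.
\]
The variable $\eta$ is $\mathrm{Bernoulli}(\mu_Z)$ and independent of $(U_1,\ldots,U_n)$. Thus the law of $\V_\eta$, like that of $\V_{\mu_Z}$, is the same for both choices of $Y$. By the triangle inequality,
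\[
\dTV(\V_Z,\V_{Z'})\le n\min\{2\sqrt{v_Z},\ 4w_Z\},
\]
and Lemma \ref{lem:moments} yields \eqref{eq:bound}. The claims about $R_0$ follow because the first coordinate of $\Rsur$ has mass function $p_{\rho,\delta}$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\mainTheorem*

\begin{proof}
Take $\xi\coloneqq\one_{\{G>\delta\}}$ and $\boldsymbol\Upsilon_m\coloneqq(U_{i_1},\ldots,U_{i_m})$, and let $\Unm$ be the vector of ranks of $U_{i_1},\ldots,U_{i_m}$ among $U_1,\ldots,U_n$. These variables have the stated laws. They have the stated independence because $\xi$ and $Z$ are functions of $G$.

In each of the first five regimes, \eqref{eq:key}, \eqref{eq:coupling}, \eqref{eq:Zlimits}, and bounded convergence give
\[
\Pr(\Rvec\ne\V_{Z_*})\le n\,\E|Z-Z_*|\longrightarrow0.
\]
This proves \eqref{eq:L4} and \eqref{eq:L5}. It also proves \eqref{eq:L1}--\eqref{eq:L3}, where $Z_*$ is $1$, $\xi$, and $0$ respectively: every $U_i$ lies strictly between $0$ and $1$, so
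\[
\V_z=\bigl(1+nz,\ (1-z)\one_m+\Unm\bigr)\qquad\text{for }z\in\{0,1\}.
\]

For \eqref{eq:L6}, exchangeability lets us assume that $(i_1,\ldots,i_m)=(1,\ldots,m)$. Put $U_0\coloneqq Z$. For $0\le j\le m$, the rank $R_j$ differs by at most $m+1$ from
\[
\sum_{l=m+1}^{n}\one_{\{U_l\le U_j\}}.
\]
Given $U_j$, the terms of this sum are independent $\mathrm{Bernoulli}(U_j)$ variables. The strong law of large numbers, applied conditionally, gives $(R_j-1)/n\to U_j$ almost surely. Hence $(\Rvec-\one_{m+1})/n\to(Z,\boldsymbol\Upsilon_m)$ almost surely.
\end{proof}

\end{document}
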